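\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\CD}{\mathcal{CD}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\gap}{gap}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Twisted laminates in optimal design with thermal radiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two isotropic conductors are to be arranged in a heated body with a radiating boundary so as to minimize the Dirichlet energy. We ask how closely the relaxed minimum can be approached by two-material configurations whose interface has area at most $P$. For a relaxed minimizer that is regular, has no grayscale near the boundary and satisfies a quadratic growth condition, the answer is governed by the form $\d u\wedge\d v\wedge\d(|\nabla v|/|\nabla u|)$, where $u$ and $v$ are the state and the adjoint state. If this form does not vanish identically on the grayscale set, the optimal lamination planes are not integrable and the least error is of exact order $1/P$. Otherwise it is $o(1/P)$. We then prove, with no assumption on minimizers, that the first case occurs for suitable positive heat sources in every smooth bounded convex domain of dimension $d\ge3$, for all conductivities, volume ratios and radiation constants. For these sources a perimeter penalty of weight $\e$ raises the minimum by order $\e^{1/2}$, although the optimal composite is a simple laminate, for which the familiar order is $\e^{2/3}$. The proofs rest on a calibration identity for this non-self-adjoint problem and on a helicity inequality.
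\end{abstract}

\noindent\emph{Keywords:} Optimal design, Thermal radiation, Homogenization, Perimeter constraint, Scaling law, Helicity

\noindent\emph{2020 MSC:} Primary 80M50; Secondary 49Q10, 35J65, 80M40

\section{Introduction}
A body in vacuum loses heat through its surface according to the Stefan--Boltzmann law. If it is made of two conductors in a given proportion, one may look for the arrangement of least Dirichlet energy. As in the linear theory \cite{MT,A02}, minimizing sequences may oscillate, and Kita, Matsushima and Oka \cite{KMO} proved that the infimum is attained by a composite. Their further aim was to replace this composite by a true two-material configuration, free of \emph{grayscale}, with nearly the same energy. Their computations indicate that the energy falls as the interface grows, which raises the question of how much interface a given accuracy requires. They also observed that the radiation problem is not self-adjoint, and they estimated its minimum through a self-adjoint approximation. We shall see that the two matters are linked: the loss of self-adjointness can change the order of the required interface.

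A perimeter penalty of weight $\e$ restores existence \cite{AB}, and its cost as $\e\to0$ is known in several model problems. Simple laminates lead to the order $\e^{2/3}$ in martensitic twinning \cite{KM}, also with variable volume fraction \cite{CKM}, and in compliance minimization under a uniaxial load \cite{KW14,PW}. This corresponds to an error $P^{-2}$ at perimeter $P$. The order $\e^{1/2}$ appears in \cite{KW16,RT}, where it comes from second-order lamination. In these works the preferred lamination directions do not depend on the position.

In optimal design the directions do vary. Numerical de-homogenization \cite{PT} tries to fit surfaces to them, and non-integrable directions are a recognized difficulty in three dimensions \cite{St}. A similar frustration produces the twist grain boundary phase of liquid crystals \cite{RL}. To our knowledge, it has not been proved that a globally optimal conductor can be non-integrable, nor what this costs among all configurations.

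\subsection{Setting of the problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary and outward normal $\nu$. Fix $\beta>\alpha>0$, $\gamma\in(0,1)$, $f\in L^\infty(\Omega)$ and
\[
b(\tau)=\sigma|\tau|^{r-2}\tau,\qquad \sigma>0,\quad r\ge2 .
\]
The physical case is $d=3$, $r=5$. Let $\CD$ be the set of $\chi\in L^\infty(\Omega;\{0,1\})$ with mean $\gamma$. For $\chi\in\CD$ put $a=\alpha(1-\chi)+\beta\chi$, and let $U$ solve
\begin{equation}\label{eq:state}
-\dv(a\nabla U)=f\ \text{ in }\Omega,\qquad -a\nabla U\cdot\nu=b(U)\ \text{ on }\partial\Omega .
\end{equation}
Write $V=H^1(\Omega)$ and $K=\{\varphi\in V\colon\varphi|_{\partial\Omega}\in L^r(\partial\Omega)\}$. There is a unique weak solution $U\in K$, with test functions in $K$ \cite[Theorem 2.4]{KMO}. The design problem is
\begin{equation}\label{eq:OP}
\E_*=\inf_{\chi\in\CD}\E(\chi),\qquad \E(\chi)=\int_\Omega a|\nabla U|^2 .
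\end{equation}
With $\Per(\chi)=|D\chi|(\Omega)$, the quantity to be determined is
\begin{equation}\label{eq:gap}
\gap(P)=\inf\{\E(\chi)\colon\chi\in\CD,\ \Per(\chi)\le P\}-\E_* .
\end{equation}
Throughout, $\|\cdot\|$ is the norm of $L^2(\Omega)$, vector fields are identified with $1$-forms, and $c,C$ are positive constants independent of $\chi$.

\subsection{Aims and plan of the paper}
Our first aim is a criterion for the law
\begin{equation}\label{eq:law}
\frac cP\le\gap(P)\le\frac CP\qquad\text{for all large }P .
\end{equation}
Suppose that a relaxed minimizer, with state $u$ and adjoint state $v$, is regular and nondegenerate in the sense of Definitions \ref{D:reg} and \ref{D:nd}. Theorem \ref{T:crit} shows that \eqref{eq:law} holds if and only if the gradients of
\[
u,\qquad v,\qquad |\nabla v|/|\nabla u|
\]
are linearly independent somewhere in the grayscale set. We then call the minimizer \emph{twisted}. Twist is impossible if $d=2$ or $\nabla v=\nabla u$, so neither planar computations nor self-adjoint approximations can detect it.

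Our second aim is to show that \eqref{eq:law} really occurs. The problem has no evident convexity, so global optimality has to be certified directly. Theorem \ref{T:exist} does this for suitable positive sources in every smooth bounded convex domain with $d\ge3$. We verify regularity and nondegeneracy for these sources only, and we do not claim that they form an open set.

Section \ref{S:cal} proves the calibration identity. Section \ref{S:per} proves the criterion, and Section \ref{S:ex} constructs twisted minimizers. Section \ref{S:ball} applies the results to a uniformly heated ball, and the last section summarizes them.

\section{Calibration identity for \eqref{eq:OP}}\label{S:cal}
In this section we expand the energy of an arbitrary configuration around a solution of the optimality system. For a volume fraction $\theta$, set
\[
\lambda_+=\alpha(1-\theta)+\beta\theta,\qquad
\lambda_-=\Big(\frac{1-\theta}\alpha+\frac\theta\beta\Big)^{-1},\qquad
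\Gamma=[0<\theta<1].
\]
Thus $\Gamma$ is the grayscale set, and $\lambda_+=\lambda_-$ outside $\Gamma$.

\begin{defi}[Regular extremal]\label{D:reg}
Let $\theta\in W^{1,\infty}(\Omega;[0,1])$ have mean $\gamma$. Let $u,v,t\in W^{2,\infty}(\Omega)$ with $u>0$ on $\partial\Omega$ and $t>0$ on $\overline\Omega$. Put
\begin{gather*}
p=\tfrac12(\nabla u+t^{-1}\nabla v),\qquad m=\tfrac12(\nabla u-t^{-1}\nabla v),\\
q=\lambda_+p+\lambda_-m,\qquad q^*=t(\lambda_+p-\lambda_-m),\qquad
G=t\Big(|p|^2-\frac{\lambda_-^2}{\alpha\beta}|m|^2\Big).
\end{gather*}
We call $(\theta,u,v,t)$ a \emph{regular extremal} if, for some constant $\mu>0$,
\begin{itemize}
\item[(i)] $-\dv q=-\dv q^*=f$ in $\Omega$, and on $\partial\Omega$
\[
-q\cdot\nu=b(u),\qquad -q^*\cdot\nu=b(u)+b'(u)(u+v);
\]
\item[(ii)] $p\cdot m=0$ in $\Gamma$;
\item[(iii)] $G\le\mu^2$ on $[\theta<1]$, $G\ge\mu^2$ on $[\theta>0]$, and $G\ne\mu^2$ everywhere on $\partial\Omega$.
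\end{itemize}
Its energy is $\E_0=\int_\Omega q\cdot\nabla u$. It is \emph{twisted} if $\d u\wedge\d v\wedge\d t\not\equiv0$ in $\Gamma$.
\end{defi}

\begin{rmk}[Interpretation of Definition \ref{D:reg}]\label{R:int}
The set $\Gamma$ is open and nonempty, and $G=\mu^2$ on it. Hence $\Gamma\Subset\Omega$ and $p\ne0$ in $\Gamma$, and (ii) says that $t=|\nabla v|/|\nabla u|$ there. Outside $\Gamma$ the fluxes $q,q^*$ do not depend on $t$, which is only an auxiliary weight.

In $\Gamma$ choose a unit vector $n\perp p$ with $m\wedge n=0$. The simple laminate $A=\lambda_+\mathbb I-(\lambda_+-\lambda_-)n\otimes n$ satisfies $A\nabla u=q$ and $A\nabla v=q^*$. So (i) consists of the state and adjoint equations of \cite[Proposition 3.4]{KMO}. Condition (ii) and the inequalities in (iii) express the classical optimality conditions for the direction and the proportion of the layers (see \cite{MT} and \cite[\S3.2]{A02}). What the definition adds is smoothness and the strictness of (iii) on $\partial\Omega$. Finally,
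\begin{equation}\label{eq:frob}
m\wedge\d m=-\frac1{4t^2}\,\d u\wedge\d v\wedge\d t .
\end{equation}
Thus twist is the failure of the Frobenius condition for the lamination planes. For $d=3$ these planes form a contact structure where \eqref{eq:frob} is nonzero.
\end{rmk}

Fix a regular extremal. For $\chi\in\CD$ put
\[
s=\chi-\theta,\qquad w=U-u,\qquad e=\nabla U-p-\frac{\lambda_-}a\,m,\qquad B=b(U)-b(u).
\]
Here $e$ is the deviation of $\nabla U$ from the field that the same material carries in the laminate. Let $k=\frac{\beta-\alpha}{\alpha\beta}\lambda_-m$, which is Lipschitz. We have
\begin{equation}\label{eq:means}
a-\lambda_+=(\beta-\alpha)s,\qquad \frac1a-\frac1{\lambda_-}=-\frac{\beta-\alpha}{\alpha\beta}\,s,
\end{equation}
so that $a\nabla U-q=ae+(\beta-\alpha)sp$. Consequently,
\begin{gather}
\nabla w=e-sk,\label{eq:curl}\\
\int_\Omega\big(ae+(\beta-\alpha)sp\big)\cdot\nabla\varphi+\int_{\partial\Omega}B\varphi=0\qquad\text{for all }\varphi\in K.\label{eq:div}
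\end{gather}
On $\partial\Omega$ we also have
\begin{equation}\label{eq:B}
w^2+|B-b'(u)w|\le CBw,
\end{equation}
where $C$ depends only on $\sigma$, $r$ and positive upper and lower bounds for $u|_{\partial\Omega}$. This follows from Taylor's formula where $|w|\le u/2$, and from $Bw\ge c|w|^r$ elsewhere. Set
\[
\mathcal D=\int_\Omega\big(|e|^2+|G-\mu^2||s|\big),\qquad
\mathcal B=\int_{\partial\Omega}Bw,\qquad
\mathcal W=\|s\|_{V^*}^2+\|w\|^2+\mathcal B .
\]

The next identity is a form of the translation method (cf.~\cite{Ch}) in which the translation parameter $t$ varies with the position.

\begin{thm}[Calibration identity]\label{T:cal}
For every regular extremal and every $\chi\in\CD$,
\begin{equation}\label{eq:cal}
\begin{aligned}
\E(\chi)-\E_0&=\int_\Omega\big(ta|e|^2+(\beta-\alpha)|G-\mu^2||s|\big)+\mathcal R\\
&\quad+\int_{\partial\Omega}\big[(t-1)Bw-(u+v)(B-b'(u)w)\big],
\end{aligned}
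\end{equation}
where $\mathcal R=\int_\Omega w\,(ae+(\beta-\alpha)sp)\cdot\nabla t$ satisfies
\begin{equation}\label{eq:rem}
|\mathcal R|\le C\|\nabla t\|_{W^{1,\infty}}\big(\mathcal D^{1/2}+\|s\|_{V^*}\big)\big(\|w\|+\|s\|_{V^*}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:gar}
c\mathcal D-C\mathcal W\le\E(\chi)-\E_0\le C(\mathcal D+\mathcal W).
\end{equation}
\end{thm}

\begin{proof}
Test the two state equations with their solutions, and the adjoint equation with $w$. This gives
\begin{align*}
\E(\chi)-\E_0&=\int_\Omega fw-\int_{\partial\Omega}\big(b(u)w+uB+wB\big)\\
&=\int_\Omega q^*\cdot\nabla w+\int_{\partial\Omega}\big(b'(u)(u+v)w-uB-wB\big).
\end{align*}
Add \eqref{eq:div} with $\varphi=tw-v$. We obtain $\mathcal R$, the boundary integral in \eqref{eq:cal}, and $\int_\Omega tI$, where
\[
I=(\lambda_+p-\lambda_-m)\cdot\nabla w+(a\nabla U-q)\cdot(\nabla w-p+m).
\]
Put $F=p-(\lambda_-/a)m$. Then $\nabla w-p+m=e-F$ and $a\nabla U-q+\lambda_+p-\lambda_-m=a(e+F)$. Hence
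\begin{align*}
I&=a|e|^2-a|F|^2+(\lambda_+p-\lambda_-m)\cdot(p-m)\\
&=a|e|^2-(a-\lambda_+)|p|^2-\lambda_-^2\Big(\frac1a-\frac1{\lambda_-}\Big)|m|^2-(\lambda_+-\lambda_-)\,p\cdot m .
\end{align*}
The last term vanishes by (ii), so \eqref{eq:means} gives $tI=ta|e|^2-(\beta-\alpha)sG$. Now $\int_\Omega s=0$, and $s(\mu^2-G)\ge0$ by (iii). This proves \eqref{eq:cal}.

Choose $\eta\in C_c^\infty(\Omega;[0,1])$ with $|G-\mu^2|\ge c$ on $[\eta\ne1]$. Then $\|(1-\eta)s\|^2\le C\mathcal D$. For \eqref{eq:rem} it therefore remains to estimate $\int_\Omega\zeta ws$, where $\zeta=\eta\,p\cdot\nabla t$. Let $\psi\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $\Delta\psi=s$, so that $\|\nabla\psi\|\le C\|s\|_{V^*}$. By \eqref{eq:curl},
\[
\int_\Omega\zeta ws=-\int_\Omega(w\nabla\zeta+\zeta e)\cdot\nabla\psi+\int_\Omega(\zeta k\cdot\nabla\psi)\Delta\psi .
\]
By Rellich's identity the last integral equals
\[
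\int_\Omega\Big(\tfrac12\dv(\zeta k)|\nabla\psi|^2-D(\zeta k)\nabla\psi\cdot\nabla\psi\Big).
\]
This proves \eqref{eq:rem}. Its constant depends only on $\Omega,\alpha,\beta,\eta,c$ and the $W^{1,\infty}$ norms of $p$ and $k$. Finally, \eqref{eq:gar} follows from \eqref{eq:B} and Young's inequality.
\end{proof}

\begin{defi}[Nondegeneracy]\label{D:nd}
A regular extremal is \emph{nondegenerate} if $\E(\chi)-\E_0\ge c\mathcal W$ for all $\chi\in\CD$.
\end{defi}

This is global minimality with quadratic growth in weak norms. It involves neither the perimeter nor the direction of the layers.

\section{Perimeter constraint problem for \eqref{eq:OP}}\label{S:per}
We now determine when \eqref{eq:law} holds. The lower and upper bounds are proved in the two subsections below.

\begin{thm}[Twist criterion]\label{T:crit}
Suppose that there is a nondegenerate regular extremal. Then $\E_0=\E_*$, every minimizing sequence of \eqref{eq:OP} converges weakly-$*$ to $\theta$, and the following alternative holds.
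\begin{itemize}
\item[\rm(a)] If the extremal is twisted, then \eqref{eq:law} holds, and for small $\e>0$
\begin{equation}\label{eq:pen}
c\,\e^{1/2}\le\inf_{\chi\in\CD}\{\E(\chi)+\e\Per(\chi)\}-\E_*\le C\e^{1/2}.
\end{equation}
\item[\rm(b)] If it is not twisted, in particular if $d=2$, then $P\gap(P)\to0$ as $P\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Nondegeneracy gives $\E_*\ge\E_0$, and Proposition \ref{P:up} below gives the reverse inequality. Hence $\|s\|_{V^*}\to0$ along minimizing sequences. Proposition \ref{P:up} also gives (b) and the upper bound in \eqref{eq:law}, and Proposition \ref{P:low} gives the lower bound. Since $\gap$ is nonincreasing, minimizing $\gap(P)+\e P$ yields \eqref{eq:pen}.
\end{proof}

\subsection{Lower bound via helicity}
By \eqref{eq:curl}, the field $sk$ is close to a gradient when $e$ is small. A gradient has no helicity, whereas the helicity density of $sk$ is formally $s^2k\cdot\curl k$, and $s^2$ does not average out. The use of helicity to bound an energy from below goes back to Arnold \cite{Ar}. We combine it with a mollification in the manner of \cite{CET}.

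Let $d\ge3$ and select three of the coordinates. In the next lemma, $\curl$ and the products of vectors refer to these three coordinates only.

\begin{lem}[Helicity inequality]\label{L:hel}
For each $\eta\in C_c^\infty(\Omega)$ there is $C$ such that, for all $\chi\in\CD$ of finite perimeter,
\begin{equation}\label{eq:hel}
\Big|\int_\Omega\eta\,s^2\,k\cdot\curl k\Big|^2\le C\|e\|^2\big(1+\Per(\chi)\big).
\end{equation}
\end{lem}

\begin{proof}
Let a subscript $\rho$ denote mollification at a scale $\rho<\rho_0:=\operatorname{dist}(\operatorname{supp}\eta,\partial\Omega)$. All estimates are on $\operatorname{supp}\eta$. By \eqref{eq:curl},
\[
F:=s_\rho k=\tilde e-\nabla w_\rho,\qquad \tilde e:=e_\rho+\big(s_\rho k-(sk)_\rho\big).
\]
Since $k$ is Lipschitz and $|s|\le1$, the bracket is bounded by $C\rho$ and its gradient by $C$. Thus $\|\tilde e\|_{L^2}+\rho\|\nabla\tilde e\|_{L^2}\le C(\|e\|+\rho)$. We have $F\cdot\curl F=s_\rho^2\,k\cdot\curl k$ and $\curl F=\curl\tilde e$. Integrating by parts and substituting $\nabla w_\rho=\tilde e-F$, we get
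\[
\int_\Omega\eta\,s_\rho^2\,k\cdot\curl k=\int_\Omega\eta\,\tilde e\cdot\curl\tilde e+\int_\Omega\tilde e\cdot(\nabla\eta\times F).
\]
As $F$ is bounded, the right-hand side is at most $C(\|e\|^2/\rho+\rho)$ in modulus. Also $\|s_\rho-s\|_{L^1}\le C\rho(1+\Per(\chi))$. Therefore
\[
\Big|\int_\Omega\eta\,s^2\,k\cdot\curl k\Big|\le C\Big(\frac{\|e\|^2}\rho+\rho\big(1+\Per(\chi)\big)\Big).
\]
Let $\rho$ tend to $\|e\|(1+\Per(\chi))^{-1/2}$. If this number is not less than $\rho_0$, then \eqref{eq:hel} holds anyway, because its left-hand side is bounded.
\end{proof}

\begin{prop}[Lower bound]\label{P:low}
For a twisted nondegenerate regular extremal and all large $P$, every $\chi\in\CD$ with $\Per(\chi)\le P$ satisfies $\E(\chi)-\E_0\ge c/P$.
\end{prop}

\begin{proof}
The form $k\wedge\d k$ is a positive multiple of $m\wedge\d m$. By \eqref{eq:frob} we can choose three coordinates and $\eta$ with
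\[
H:=\int_\Omega\eta\,\theta(1-\theta)\,k\cdot\curl k\ne0 .
\]
If the assertion fails, there are $P_i\to\infty$ and $\chi_i$ with $\Per(\chi_i)\le P_i$ and $P_i(\E(\chi_i)-\E_0)\to0$. By nondegeneracy and \eqref{eq:gar}, $P_i\|e_i\|^2\to0$ and $s_i\to0$ weakly-$*$. Since $\chi_i^2=\chi_i$, we have $s_i^2=\theta(1-\theta)+(1-2\theta)s_i$. Passing to the limit in \eqref{eq:hel} gives $H=0$, a contradiction.
\end{proof}

\subsection{Upper bound via branched grains}
We use layers of period $h$ in cubic grains of side $\ell$. They are refined towards the grain boundaries, following the branching idea of \cite{KM}. Misalignment will cost $\ell^2$ and refinement $h^2/\ell^2$, which suggests $\ell\sim\sqrt h$. With $\{\tau\}$ the fractional part of $\tau$, define
\[
S(\tau,\vartheta)=\min\big\{(1-\vartheta)\{\tau\},\ \vartheta(1-\{\tau\})\big\},\qquad 0\le\vartheta\le1 .
\]
This function is Lipschitz, with $0\le S\le1/4$, $|\partial_\vartheta S|\le1$ and $\partial_\tau S=1_{[\{\tau\}<\vartheta]}-\vartheta$.

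Call a pair $(\vartheta,g)$ \emph{admissible} on a cube $Q$ of side $\ell$ if $\vartheta\colon Q\to[0,1]$ is affine and $g$ is a polynomial of degree at most two with $1/2\le|\nabla g|\le2$ on $Q$. Then $|\nabla\vartheta|+|D^2g|\le C/\ell$.

\begin{lem}[One grain]\label{L:grain}
Let $(\vartheta,g)$ be admissible on $Q$ and $0<h<\ell$. There are $\chi\colon Q\to\{0,1\}$ and a Lipschitz function $\psi$ vanishing on $\partial Q$ such that, with $C=C(d)$,
\[
|\psi|\le2h,\qquad
\int_Q|\nabla\psi-(\chi-\vartheta)\nabla g|^2\le C\frac{h^2}{\ell^2}|Q|,\qquad
|D(\chi1_Q)|(\R^d)\le\frac Ch|Q| .
\]
\end{lem}

\begin{proof}
Let $h_j=4^{-j}h$ and $\ell_j=8^{-j}\ell$, and let $J\ge1$ be the first index with $h_J\ge\ell_J$. With $\rho=\operatorname{dist}(\cdot,\partial Q)$, put
\[
\psi_j=h_j\Big(S(g/h_j,\vartheta)+1+\frac\rho{\ell_j}\Big)\quad(0\le j<J),\qquad
\psi_J=\frac{h_J}{\ell_J}\rho,\qquad \psi=\min_{0\le j\le J}\psi_j .
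\]
Then $0\le\psi\le2h$ and $\psi=0$ on $\partial Q$. Let $O_j$ be the set where $j$ is the first minimizing index. Set $\chi=1_{[\{g/h_j\}<\vartheta]}$ on $O_j$ for $j<J$, and $\chi=0$ on $O_J$.

The inequality $\psi_j\le\psi_{j-1}$ implies $\rho\le10\ell_j$, and $\psi_j\le\psi_{j+1}$ implies $\rho\ge\ell_j/2$. Hence $|O_j|\le C8^{-j}|Q|$. Almost everywhere on $O_j$ we have $\nabla\psi=\nabla\psi_j$, so
\[
|\nabla\psi-(\chi-\vartheta)\nabla g|\le Ch_j/\ell_j=C2^jh/\ell .
\]
For $j=J$ this uses $h_J\ge\ell_J$. Summing the squares gives the second estimate.

For $j<J$, the set $O_j$ lies in the shell $[\ell_j/2\le\rho\le10\ell_j]$, where only the indices $j-1,j,j+1$ can be minimizing. Cover this shell by $C8^{-j}|Q|h_j^{-d}$ cubes of side $h_j$. In each of them, $O_j\cap[\chi=1]$ is described by a bounded number of polynomial inequalities of degree at most three. Every line meets such a set in a bounded number of intervals, so its perimeter is at most $Ch_j^{d-1}$. The total perimeter is at most $C\sum_j2^{-j}|Q|/h$.
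\end{proof}

\begin{prop}[Upper bound]\label{P:up}
For every regular extremal and all large $P$, there is $\chi\in\CD$ with $\Per(\chi)\le P$ and $\E(\chi)-\E_0\le C/P$. If the extremal is not twisted, $C/P$ can be replaced by $o(1/P)$.
\end{prop}

\begin{proof}
Fix $M\ge1$ and let $\ell=M\sqrt h$, where $h$ is small depending on $M$. The constants below do not depend on $M$.

\emph{Step 1: the configuration.} Consider the cubes $Q$ of a grid of side $\ell$ that meet $\Omega$. If $\overline Q\not\subset\Gamma$, then $\theta$ takes exactly one of the values $0,1$ on $\overline Q\cap\overline\Omega$. Let $\chi$ be that value on $Q$, and put $\psi=0$ and $\omega_Q=\sup_{Q\cap\Omega}|s|$. If $\overline Q\subset\Gamma$, apply Lemma \ref{L:grain} to an admissible pair minimizing
\[
\omega_Q=\sup_Q\big(|\theta-\vartheta|+|p\cdot\nabla g|+|m\wedge\nabla g|\big).
\]
In both cases $\omega_Q\le C\ell$. In the second, compare with $\vartheta=\theta(x_0)$ and $g=n(x_0)\cdot x$, where $x_0\in Q$ and $n$ is as in Remark \ref{R:int}. We have $\Per(\chi)\le C/h$, and $s=0$ outside $\Gamma$. Let $\omega=\omega_Q$ on $Q$ and
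\[
\delta=\|\omega\|+h/\ell\le C\ell .
\]

On a cube with $\overline Q\subset\Gamma$ put $\xi=\nabla g/|\nabla g|^2$, so that $|\nabla\xi|\le C/\ell$. Write $\approx$ for equality up to an error of norm $C(\omega_Q+h/\ell)|Q|^{1/2}$ in $L^2(Q)$. Since $\nabla\psi\approx s\nabla g$ and $|\psi|\le2h$,
\begin{gather*}
s\approx\dv(\psi\xi),\qquad sk\approx s(k\cdot\xi)\nabla g\approx\nabla\big((k\cdot\xi)\psi\big),\\
sp\approx(\xi\cdot\nabla\psi)p-(p\cdot\nabla\psi)\xi\approx\dv\big(\psi(p\otimes\xi-\xi\otimes p)\big).
\end{gather*}
The last field is orthogonal to gradients, being the divergence of a skew matrix that vanishes on $\partial Q$. On the other cubes $s\approx0$. Hence $w_h=-(k\cdot\xi)\psi\in H^1_0(\Omega)$ satisfies, for all $\varphi\in V$,
\begin{equation}\label{eq:approx}
\begin{gathered}
\|s\|_{V^*}+\|w_h\|+\|\nabla w_h+sk\|\le C\delta,\\
\Big|\int_\Omega sp\cdot\nabla\varphi\Big|\le C\delta\|\nabla\varphi\|,\qquad
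\int_\Omega|G-\mu^2||s|\le C\delta^2 .
\end{gathered}
\end{equation}

\emph{Step 2: the volume constraint.} In each cube contained in a fixed ball $\Omega'\Subset\Gamma$, repeat the construction with $\vartheta\pm L\delta$ in place of $\vartheta$. By Lemma \ref{L:grain},
\[
\int_Qs=\pm L\delta|Q|+O\big((\omega_Q+h/\ell)|Q|\big),
\]
with an implied constant independent of $L$. Fix $L$ so large that $\int_\Omega s$ is positive when all signs are $+$ and negative when all are $-$. Switching one sign at a time, we reach $|\int_\Omega s|\le C\ell^{d+1}$, which is at most $\delta^2$ for small $h$. Then add a suitable half-space to $[\chi=1]$, or remove one, so that $\int_\Omega s=0$. This changes $\chi$ on a set of measure at most $\delta^2$ and adds a bounded perimeter. Thus $\chi\in\CD$, while \eqref{eq:approx} and $\Per(\chi)\le C/h$ still hold.

\emph{Step 3: the energy.} Test \eqref{eq:div} with $\varphi=w-w_h$. Since $e=\nabla\varphi+(\nabla w_h+sk)$, \eqref{eq:approx} gives $\alpha\|\nabla\varphi\|^2+\mathcal B\le C\delta\|\nabla\varphi\|$. With \eqref{eq:B} and Friedrichs' inequality we get $\mathcal D+\mathcal W\le C\delta^2$. By \eqref{eq:gar},
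\begin{equation}\label{eq:up}
\E(\chi)-\E_0\le C\big(\|\omega\|^2+h/M^2\big).
\end{equation}
Taking $M=1$ and $h=C/P$ proves the first assertion.

\emph{Step 4: the untwisted case.} Since $M$ is arbitrary in \eqref{eq:up}, it suffices to show $\|\omega\|=o(\ell)$. By dominated convergence, we need only $\omega(x_0)=o(\ell)$ for a.e.\ $x_0$. We may assume that $\theta,p,m$ are differentiable at $x_0$, and that $Dm(x_0)=0$ if $m(x_0)=0$. If $x_0\notin\Gamma$, then $\nabla\theta(x_0)=0$ and the claim follows. If $x_0\in\Gamma$, let $\vartheta$ be the first-order Taylor polynomial of $\theta$ at $x_0$, and choose $g$ as follows.

If $m(x_0)\ne0$, then \eqref{eq:frob} gives $\d m=m\wedge l$ at $x_0$ for some $l\in\R^d$. The exterior derivative of $(1+l\cdot(x-x_0))m/|m(x_0)|$ vanishes at $x_0$, so its first-order Taylor polynomial is a gradient $\nabla g$. If $m(x_0)=0$, take $\nabla g(x_0)=n(x_0)$ and a symmetric matrix $D^2g$ with $D^2g\,p(x_0)=-Dp(x_0)^{T}n(x_0)$. This is possible because $p(x_0)\ne0$. In both cases the pair is admissible for small $\ell$, and (ii) gives $|p\cdot\nabla g|+|m\wedge\nabla g|=o(|x-x_0|)$.
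\end{proof}

\section{Existence of twisted minimizers}\label{S:ex}
This section proves the following result, which makes no assumption on minimizers.

\begin{thm}[Existence theorem for twisted minimizers]\label{T:exist}
Let $d\ge3$ and let $\Omega$ be smooth, bounded and convex. Let $\beta>\alpha>0$, $\gamma\in(0,1)$, $\sigma>0$, $r\ge2$ and $j\in\mathbb N$ be arbitrary. Then there is a strictly positive $f\in C^j(\overline\Omega)$ for which a twisted nondegenerate regular extremal exists. In particular, \eqref{eq:law} and \eqref{eq:pen} hold for this source.
\end{thm}

It follows from Lemma \ref{L:iso} and Proposition \ref{P:pert} below. We start from a design with constant boundary temperature, for which $\nabla v=\nabla u$, and perturb it.

\subsection{Isothermal designs}
\begin{defi}[Isothermal design]
An \emph{isothermal design} is a pair $\theta,u_0\in C^\infty(\overline\Omega)$, where $0\le\theta\le1$ has mean $\gamma$, such that for some constants $\mu,c_0>0$
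\begin{gather*}
|\nabla u_0|\le\mu\ \text{ on }[\theta<1],\qquad |\nabla u_0|\ge\mu\ \text{ on }[\theta>0],\\
u_0=c_0,\quad -\beta\partial_\nu u_0=b(c_0)>\beta\mu\quad\text{on }\partial\Omega .
\end{gather*}
Its source is $f_0=-\dv(\lambda_+\nabla u_0)$. Note that $\theta=1$ near $\partial\Omega$.
\end{defi}

\begin{lem}[Isothermal designs in convex bodies]\label{L:iso}
If $\Omega$ is convex, there is an isothermal design with $f_0>0$ on $\overline\Omega$.
\end{lem}

\begin{proof}
Choose a smooth convex $\Omega'\Subset\Omega$ with positive curvature and volume $(1-\gamma)|\Omega|$, and place the origin in $\Omega'$. Let $\rho'$ and $\rho''$ be the signed distances to $\partial\Omega'$ and $\partial\Omega$, negative inside. Define $\varrho\in C^\infty(\overline\Omega)$ by passing from $|x|^2-M$ to $\rho'$ in a thin layer slightly inside $\partial\Omega'$, and from $\rho'$ to $\rho''+M$ in a thin layer slightly inside $\partial\Omega$. Use cut-offs that are monotone functions of $\rho'$ and of $\rho''$, respectively. By convexity, the three functions have positive radial derivatives where they are used, except at $0$. For large $M$ they are in increasing order. Hence $x\cdot\nabla\varrho>0$ for $x\ne0$.

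Fix $\epsilon>0$ such that $\varrho=\rho'$ and $\Delta\varrho>0$ on $[|\varrho|\le3\epsilon]$. Let $\theta=\Theta(\varrho)$, where $\Theta$ is smooth, nondecreasing, and rises from $0$ to $1$ within $[-\epsilon,\epsilon]$. Mean $\gamma$ is obtained by a convex combination of two profiles that rise within $[-\epsilon,0]$ and $[0,\epsilon]$. Let $\zeta\ge0$ be smooth, equal to $0$ on $[-\epsilon,\epsilon]$ and to $1$ outside $[-2\epsilon,2\epsilon]$. Put
\[
g(\tau)=\mu\exp\Big(L\int_0^\tau\zeta\Big),\qquad u_0=c_0+\int_\varrho^Mg,\qquad b(c_0)=\beta g(M).
\]
For large $L$, $|\nabla u_0|=g(\varrho)|\nabla\varrho|$ satisfies the required inequalities. Moreover,
\[
f_0\ge\lambda_+g(\varrho)\big(L\zeta(\varrho)|\nabla\varrho|^2+\Delta\varrho\big).
\]
This is positive for large $L$, because $\Delta\varrho>0$ near $0$ and on $[|\varrho|\le3\epsilon]$.
\end{proof}

For an isothermal design put
\[
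A_0=\lambda_-\mathbb I+\mu^{-2}(\lambda_+-\lambda_-)\nabla u_0\otimes\nabla u_0,
\]
extended by $\beta\mathbb I$ outside $\Omega$. The direction of perturbation is supplied by the next lemma.

\begin{lem}[Infinitesimal twist]\label{L:y0}
Let $d\ge3$ and $x_0\in\Gamma$. There is $y_0\in C^\infty(\overline\Omega)$ with $\dv(A_0\nabla y_0)=0$ and $\d u_0\wedge\d y_0\wedge\d(\nabla u_0\cdot\nabla y_0)\ne0$ at $x_0$.
\end{lem}

\begin{proof}
Choose coordinates with $x_0=0$ and $\nabla u_0(0)=\mu\mathbf e_1$. Then $A_0(0)$ is diagonal, so $Y=x_2+x_1x_3$ solves $\dv(A_0(0)\nabla Y)=0$. Let $Y_\rho$ solve $\dv(A_0(\rho x)\nabla Y_\rho)=0$ in the unit ball with boundary values $Y$. By Schauder estimates, $Y_\rho\to Y$ in $C^2$ as $\rho\to0$. Thus $y=\rho Y_\rho(x/\rho)$ satisfies, at $0$,
\[
\nabla y=\mathbf e_2+o(1),\qquad \rho\nabla(\nabla u_0\cdot\nabla y)=\mu\mathbf e_3+o(1).
\]
For small $\rho$ this is a local solution with the required property.

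We now use the Lax--Malgrange theorem \cite{La,Ma}: for a uniformly elliptic operator $\dv(A_0\nabla\cdot)$ with smooth real coefficients, any solution in a ball is a limit in $C^\infty_{\rm loc}$ of solutions in any larger ball. Apply it with a ball containing $\overline\Omega$.
\end{proof}

\subsection{Solvability of a transport--elliptic system}
The optimality conditions will couple a first-order equation with an elliptic one. Direct iteration loses a derivative, so we use Kato's method for locally coercive equations \cite{Ka}.

\begin{lem}[Solvability]\label{L:kato}
Let $\mathbb T$ be a flat $d$-dimensional torus and $N\ge d+8$. Let $X$ be a smooth vector field and $A_0$ a smooth positive definite matrix field on $\mathbb T$. There is $\Lambda>0$ with the following property. Let $R_1$ (scalar) and $R_2$ (vector-valued) be any smooth functions of $(x,\zeta,\nabla\zeta,\nabla y,\delta)$, defined in a neighbourhood of $[\delta=0]$. Then, for small $\delta>0$, the system
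\begin{equation}\label{eq:sys}
X\cdot\nabla\zeta+\Lambda\zeta+\delta R_1=0,\qquad \dv(A_0\nabla y+\delta R_2)=0
\end{equation}
has a solution with $\|\zeta\|_{H^N}\le1$ and $\|y\|_{H^N}\le C\delta$.
\end{lem}

\begin{proof}
Integration by parts gives $|(X\cdot\nabla\zeta,\zeta)_{H^N}|\le C_X\|\zeta\|_{H^N}^2$. Take $\Lambda=C_X+1$.

Composition with a smooth function is Lipschitz on bounded sets of $H^{N-1}$. So for $\|\zeta\|_{H^N}\le1$ the contraction principle solves the second equation. The solution $y=y[\zeta]$ has mean zero, depends continuously on $\zeta$, and satisfies $\|y\|_{H^N}\le C\delta$. If $\zeta$ is smooth, so is $y$, by elliptic regularity. We claim that, for such $\zeta$ and $y=y[\zeta]$,
\begin{equation}\label{eq:claim}
|(R_1,\zeta)_{H^N}|\le C
\end{equation}
uniformly in $\zeta$ and $\delta$.

Since $R_1$ is bounded in $H^{N-1}$, only derivatives $\partial^I$ with $|I|=N$ matter. The functions $\zeta'=\partial^I\zeta$ and $y'=\partial^Iy$ are bounded in $L^2$. The chain rule gives
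\[
\partial^IR_1=X_1\cdot\nabla\zeta'+X_2\cdot\nabla y'+O_{L^2}(1),\qquad
\mathsf Ly'+\mathsf M\zeta'=O_{H^{-1}}(1),
\]
where
\[
\mathsf L=\dv\big((A_0+\delta\,\partial_{\nabla y}R_2)\nabla\,\cdot\,\big)-1,\qquad
\mathsf M=\dv\big(\delta\,\partial_{\nabla\zeta}R_2\,\nabla\,\cdot\,\big).
\]
Indeed, in each remaining product one factor is bounded in $L^2$. The others are derivatives of $\zeta,y$ of order at most $N/2+1$, and hence are bounded. The fields $X_1,X_2$ and the matrices in $\mathsf L,\mathsf M$ are bounded in $C^3$. In particular $\int\zeta'X_1\cdot\nabla\zeta'=O(1)$.

To treat $X_2$, solve $\mathsf L\psi=\zeta'$, so that $\|\psi\|_{H^2}\le C$. The commutator $[\mathsf L,\mathsf M]$ has order three, and so
\[
\mathsf L(y'+\mathsf M\psi)=[\mathsf L,\mathsf M]\psi+O_{H^{-1}}(1)=O_{H^{-1}}(1).
\]
Thus $y'=-\mathsf M\psi+O_{H^1}(1)$, and
\[
\int\zeta'X_2\cdot\nabla y'=-\int\mathsf L\psi\;X_2\cdot\nabla\mathsf M\psi+O(1).
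\]
Up to $O(1)$, this is a sum of terms $T=\int\phi\,\partial_{i_1i_2}\psi\,\partial_{i_3i_4i_5}\psi$ with $\phi$ bounded in $C^1$. Integrate by parts in the order $i_3,i_1,i_4,i_2,i_5$. Each step changes the sign and leaves an error $O(\|\psi\|_{H^2}^2)$. After five steps the two factors have been exchanged, so $T=-T+O(1)$. This proves \eqref{eq:claim}.

Let $\mathcal F(\zeta)$ be the left-hand side of the first equation, with $y=y[\zeta]$. For smooth $\zeta$ of norm one, $(\mathcal F(\zeta),\zeta)_{H^N}\ge1-C\delta>0$. By Brouwer's theorem, for each $J$ there is a trigonometric polynomial $\zeta_J$ of degree at most $J$ in the unit ball such that the Fourier coefficients of $\mathcal F(\zeta_J)$ vanish up to degree $J$. A subsequence of $(\zeta_J,y[\zeta_J])$ converges weakly in $H^N$ and strongly in $C^2$. Its limit solves \eqref{eq:sys}.
\end{proof}

\subsection{Perturbation and global optimality}
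\begin{prop}[Twisting an isothermal design]\label{P:pert}
Let $d\ge3$, let $(\theta,u_0)$ be an isothermal design and let $j\in\mathbb N$. For every small $\delta>0$ there is a source $f$ with $\|f-f_0\|_{C^j(\overline\Omega)}\le C\delta$ that admits a twisted nondegenerate regular extremal with volume fraction $\theta$.
\end{prop}

\begin{proof}
All constants below are independent of $\delta$. The set $[|\nabla u_0|=\mu]$ is compact in $\Omega$ and contains $\overline\Gamma$. Choose $\eta\in C_c^\infty(\Omega;[0,1])$, supported where $\nabla u_0\ne0$ and equal to $1$ on an open neighbourhood $O$ of this set. Regard $\overline\Omega$ as part of a large torus, let $N=d+j+8$, and take $\Lambda$ from Lemma \ref{L:kato} for $X=\eta\nabla u_0/|\nabla u_0|^2$.

\emph{Step 1: the interior equations.} With $y_0$ from Lemma \ref{L:y0}, look for
\[
u=z+\delta\bar y,\qquad v=z-\delta\bar y-2c_0,\qquad
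z=u_0+\delta\eta\exp(\Lambda u_0)\zeta,\qquad \bar y=y_0+y .
\]
In this step take $t=|\nabla v|/|\nabla u|$ near $\operatorname{supp}\eta$. There $t,p,m,G$ are smooth functions of $(x,\zeta,\nabla\zeta,\nabla y,\delta)$ near $\delta=0$, with
\begin{equation}\label{eq:t}
p=\nabla u_0+O(\delta),\qquad m=O(\delta),\qquad
t=1-2\delta\,\frac{\nabla u_0\cdot\nabla\bar y}{|\nabla u_0|^2}+O(\delta^2).
\end{equation}
By Taylor's formula there are smooth functions $R_0,R_2$ of the same variables such that
\begin{align*}
G&=\nabla u\cdot\nabla v+\Big(1-\frac{\lambda_-^2}{\alpha\beta}\Big)t|m|^2
=|\nabla u_0|^2+2\delta\nabla u_0\cdot\nabla\big(\eta\exp(\Lambda u_0)\zeta\big)+\delta^2R_0,\\
q-q^*&=\lambda_-\nabla(u-v)+(\lambda_+-\lambda_-)(1-t)p=2\delta(A_0\nabla\bar y+\delta R_2).
\end{align*}
The function $R_2$ vanishes for $x\notin\Gamma$. After extending it by zero, the second formula holds throughout $\Omega$. Solve \eqref{eq:sys} with this $R_2$ and with $R_1=\eta\exp(-\Lambda u_0)R_0/(2|\nabla u_0|^2)$. We obtain
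\begin{equation}\label{eq:int}
G=|\nabla u_0|^2\ \text{ in }O,\qquad \dv(q-q^*)=0\ \text{ in }\Omega .
\end{equation}

\emph{Step 2: the boundary conditions.} Add to $z$ a function $z_1$ supported in a collar of $\partial\Omega$ that is disjoint from $\operatorname{supp}\eta$ and on which $\theta=1$. This does not affect \eqref{eq:int}. The boundary conditions in Definition \ref{D:reg} are equivalent to
\begin{align*}
b'(c_0+z_1+\delta\bar y)\,z_1&=\delta\beta\,\partial_\nu\bar y,\\
\beta\,\partial_\nu z_1&=b(c_0)-b(c_0+z_1+\delta\bar y)-\delta\beta\,\partial_\nu\bar y .
\end{align*}
Since $b'(c_0)>0$, the implicit function theorem solves the first equation pointwise for $z_1|_{\partial\Omega}$. The second then prescribes $\partial_\nu z_1$. Extend these data affinely along the normals and cut off. This gives $\|z_1\|_{C^{j+4}}\le C\delta$. In particular, $u=c_0+O(\delta)$ and $u+v=2z_1=O(\delta)$ on $\partial\Omega$.

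Now fix the weight on all of $\overline\Omega$ by
\[
t=\eta\,\frac{|\nabla v|}{|\nabla u|}+(1-\eta)(1+\sqrt\delta),
\]
and put $f=-\dv q$. The weight is unchanged in $O$, so \eqref{eq:int} persists and (i), (ii) hold. Since $q=\lambda_+\nabla u-(\lambda_+-\lambda_-)m$, we have $\|f-f_0\|_{C^j}\le C\delta$. Condition (iii) holds in $O$ by \eqref{eq:int}. On $\overline\Omega\setminus O$ it holds with $|G-\mu^2|\ge c$, because $G\to|\nabla u_0|^2$ uniformly as $\delta\to0$. Thus $(\theta,u,v,t)$ is a regular extremal. By \eqref{eq:t}, in $\Gamma$,
\[
\d u\wedge\d v\wedge\d t=4\delta^2\mu^{-2}\,\d u_0\wedge\d y_0\wedge\d(\nabla u_0\cdot\nabla y_0)+O(\delta^3).
\]
Hence the extremal is twisted.

\emph{Step 3: control of the weak norms.} We show that, for every $\chi\in\CD$,
\begin{equation}\label{eq:weak}
\|s\|_{V^*}\le C\mathcal D^{1/2},\qquad \|w\|\le C(\mathcal D^{1/2}+\mathcal B^{1/2}).
\end{equation}
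The field $\eta p/(p\cdot\nabla u_0)$ has compact support in $\Omega$ and is bounded in $C^1$. Composition with its flow $\Phi_\tau$ therefore has norm at most $C\exp(C|\tau|)$ on $V$. Given $\varphi\in V$, put
\[
\tilde\varphi=\frac{\eta\exp(-Lu_0)\varphi}{p\cdot\nabla u_0},\qquad
\psi=\eta\exp(Lu_0)\int_0^\infty\exp(-L\tau)\,\tilde\varphi\circ\Phi_{-\tau}\,\d\tau .
\]
For a fixed large $L$ we have $\psi\in H^1_0(\Omega)$ and $\|\psi\|_V\le C\|\varphi\|_V$. Differentiating along the flow gives $p\cdot\nabla\psi=\varphi$ in $O$. By \eqref{eq:div},
\[
\int_\Omega s\varphi=-\frac1{\beta-\alpha}\int_\Omega ae\cdot\nabla\psi+\int_{\Omega\setminus O}s(\varphi-p\cdot\nabla\psi).
\]
Since $\int_{\Omega\setminus O}s^2\le C\mathcal D$, the first estimate follows. For the second, let $\psi\in H^2(\Omega)\cap H^1_0(\Omega)$ now solve $\Delta\psi=w$. By \eqref{eq:curl} and \eqref{eq:B},
\[
\|w\|^2=\int_{\partial\Omega}w\,\partial_\nu\psi-\int_\Omega(e-sk)\cdot\nabla\psi
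\le C\big(\mathcal B^{1/2}+\|e\|+\|s\|_{V^*}\big)\|w\| .
\]

\emph{Step 4: nondegeneracy.} We have $\|\nabla t\|_{W^{1,\infty}}\le C\sqrt\delta$. So \eqref{eq:rem} and \eqref{eq:weak} give
\[
|\mathcal R|\le C\sqrt\delta\,\mathcal D^{1/2}(\mathcal D^{1/2}+\mathcal B^{1/2})\le C\sqrt\delta\,\mathcal D+\tfrac12\sqrt\delta\,\mathcal B .
\]
On $\partial\Omega$ we have $t-1=\sqrt\delta$ and $u+v=O(\delta)$. By \eqref{eq:B}, the boundary integral in \eqref{eq:cal} is at least $(\sqrt\delta-C\delta)\mathcal B$. Hence, for small $\delta$,
\[
\E(\chi)-\E_0\ge c\mathcal D+\tfrac14\sqrt\delta\,\mathcal B\ge c\sqrt\delta\,\mathcal W\qquad\text{for all }\chi\in\CD,
\]
where the last step uses \eqref{eq:weak}.
\end{proof}

\section{Application to a uniformly heated ball}\label{S:ball}
We finally show that an arbitrarily small change of the source can change the order of \eqref{eq:gap}. The restriction on $\gamma$ below ensures that the radial optimal design has a pure outer shell.

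\begin{thm}[Instability of the order]\label{T:ball}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge3$, and suppose that
\[
\gamma>\frac1{|\Omega|}\int_\Omega\frac{(\beta|x|-\alpha)_+}{\beta-\alpha}.
\]
For $f\equiv1$ one has $\gap(P)\le CP^{-2}$ for large $P$. On the other hand, every $L^2$-neighbourhood of $f\equiv1$ contains a positive continuous source for which \eqref{eq:law} holds.
\end{thm}

\begin{proof}
Define $\theta$ by $\lambda_+=\min\{\beta,\max\{\alpha,|x|/(d\mu)\}\}$. By the assumption, $\theta$ has mean $\gamma$ for some $\mu<1/(d\beta)$. Let $u$ be radial with $-u'=g:=|x|/(d\lambda_+)$ and boundary value $c_0=b^{-1}(1/d)$. Then $(\theta,u,u-2c_0,1)$ is a regular extremal for $f\equiv1$, with $m=0$. Both $\mathcal R$ and the boundary integral in \eqref{eq:cal} vanish, so $\E_*\ge\E_0$.

Let $2\pi\tau$ be the polar angle in the $(x_1,x_2)$-plane. For $J\in\mathbb N$ put $\chi=1_{[\{J\tau\}<\theta]}$ and $\psi=S(J\tau,\theta)/J$. Then $\chi\in\CD$, $\Per(\chi)\le CJ$ and $s=\partial_\tau\psi$, and $\psi$ vanishes outside $\Gamma$. Since $p$ is radial, for smooth $\varphi$
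\[
\Big|\int_\Omega sp\cdot\nabla\varphi\Big|=\Big|\int_\Omega\dv(\psi p)\,\partial_\tau\varphi\Big|\le\frac CJ\|\nabla\varphi\| .
\]
The bound extends to $\varphi\in V$ by density. Testing \eqref{eq:div} with $w$ gives $\|e\|\le C/J$. Then \eqref{eq:cal} gives $\E(\chi)-\E_0\le CJ^{-2}$.

For the second assertion, approximate $\theta$ in $H^1$ by smooth radial nondecreasing $\theta_i$, with values in $[0,1]$, mean $\gamma$ and $[0<\theta_i<1]\Subset\Gamma$. The function $g$ is piecewise affine and nondecreasing in $|x|$, and equals $\mu$ on $\Gamma$. Mollify its two corners at scales tending to zero, so small that the result $g_i$ equals $\mu$ on $[0<\theta_i<1]$. This gives isothermal designs with sources
\[
|x|^{1-d}\Big(|x|^{d-1}\big(\alpha+(\beta-\alpha)\theta_i\big)g_i\Big)'.
\]
These are positive on $\overline\Omega$ and converge to $1$ in $L^2(\Omega)$. Apply Proposition \ref{P:pert} and Theorem \ref{T:crit} to each of them.
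\end{proof}

\section{Conclusion}
We studied the interface needed to remove grayscale from an optimal two-material radiator, with the following results.
\begin{itemize}
\item Around any regular extremal, the energy of every configuration has the exact expansion \eqref{eq:cal}. This provides a way to certify global optimality without self-adjointness.
\item For a nondegenerate regular extremal, the least error at perimeter $P$ is of order $1/P$ exactly when the lamination planes are not integrable, and it is $o(1/P)$ otherwise. Branched grains of size $P^{-1/2}$ attain the order $1/P$.
\item Twisted global minimizers exist for suitable positive sources in every smooth bounded convex domain with $d\ge3$. For them the perimeter penalty costs order $\e^{1/2}$.
\item In a ball with $d\ge3$ and a large enough proportion of the better conductor, the error passes from $O(P^{-2})$ to order $P^{-1}$ under suitable arbitrarily $L^2$-small changes of the uniform source.
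\end{itemize}

\end{document}
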